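\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage[square,numbers,sort&compress]{natbib}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\mC{\mathcal{C}}
\def\mN{\mathcal{N}}
\def\dtv{d_{\mathrm{TV}}}
\def\ale{\mathrm{ale}}
\def\one{\mathbf{1}}
\def\tPi{\widetilde{\Pi}}

\begin{document}

\title{On the Uniqueness of Robust Global Feature Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine all global explanations of a feature that are robust to model perturbations, meaning that they change little when predictions change little on the data. We assume only that an explanation ignores unused columns and additive terms that do not involve the feature. It may be nonlinear and may return any kind of object. For Lipschitz models under bounded feature dependence, we prove that such an explanation is robust if and only if it is a uniformly continuous function of first-order accumulated local effects (ALE). Hence ALE is the only robust feature effect plot, a robust importance score vanishes whenever ALE is flat, and no nontrivial measure of heterogeneity or interaction is robust. We also find the exact price of reporting more than ALE. Under a perturbation of size $\delta$, the best possible error has order $\delta^{1/2}$ when dependence is controlled in total variation, and $\delta^{2/3}$ when it is controlled by Fisher information.
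\end{abstract}

\section{Introduction}

Global explanations summarize how a black-box model uses a feature. They include effect plots such as partial dependence~\citep{friedman2001} and accumulated local effects~\citep{apley2020}, measures of heterogeneity~\citep{goldstein2015,gkolemis2023}, interaction statistics~\citep{friedman2008}, and aggregated attributions~\citep{lundberg2017}. To serve as evidence in science or in an audit, an explanation should be similar for two models that make almost the same predictions on the data. Otherwise it can be altered by retraining, or by an adversary~\citep{slack2020,xin2024}, with no visible change in performance.

Baniecki, Casalicchio, Bischl and Biecek~\citep{baniecki2024} bounded the response of three feature effects to data and model perturbations. Each of their bounds for model perturbations has a drawback. The bound for partial dependence needs the models to be close outside the data as well. The bound for ALE needs their derivatives to be close. Conditional dependence needs only close predictions on the data, but it reports effects for features that the model never uses. This is an instance of the tension between being true to the model and being true to the data~\citep{chen2020,janzing2020}. Bounds for individual methods cannot tell whether some better method resolves it, so we ask:
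\begin{quote}
\emph{Which global explanations of a feature are both true to the model and robust to perturbations that are small on the data?}
\end{quote}
For Lipschitz models under bounded dependence, the answer is ALE, whatever can be computed continuously from ALE, and nothing else. Our contributions are as follows.
\begin{enumerate}
\item We prove that an explanation is \emph{robust if and only if it is a uniformly continuous function of first-order local effects} (Theorem~\ref{th:char}). This holds for any number of features of interest. It follows from an inequality that also covers approximately robust and finite-sample methods (Theorem~\ref{th:main}).
\item We determine, up to constants, the \emph{best robustness attainable by any explanation that reports more than ALE} (Theorem~\ref{th:price}).
\item We deduce that ALE is the only robust effect plot, that importance, heterogeneity and interaction measures cannot be repaired, and that \emph{robustness to model perturbations implies robustness to data perturbations} (Section~\ref{sec:consequences}).
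\end{enumerate}

\section{Related work}

\subsection{Global feature explanations}

Apley and Zhu~\citep{apley2020} designed ALE to avoid the extrapolation of partial dependence while still recovering additive components. Averaging can hide effects of opposite signs, and many methods aim to recover what the average misses. Examples are individual conditional expectation curves~\citep{goldstein2015}, the $H$-statistic~\citep{friedman2008}, heterogeneity-aware ALE~\citep{gkolemis2023} and regional effects~\citep{herbinger2023}. The sources of estimation error in partial dependence and ALE are analyzed in~\citep{heiss2026}. These works construct or study particular methods. We consider all methods that satisfy two invariances.

\subsection{Robustness and impossibility results}

Upper bounds on sensitivity are known for feature effects~\citep{baniecki2024} and removal-based attributions~\citep{lin2023}. Sharp bounds for importance scores built from conditional expectations appear in~\citep{karakulev2026}. Attacks that modify the model off the data are known for attributions~\citep{slack2020,anders2020,frye2021} and partial dependence~\citep{xin2024}.

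The closest work to ours concerns Shapley values. Conditional values credit unused features~\citep{janzing2020,sundararajan2020}, whereas marginal values can be ill-defined or unbounded as operators on the $L^2$ space of the data~\citep{miroshnikov2021}. Compromises are proposed in~\citep{yeh2022,taufiq2023}. If the feature of interest has an exact duplicate, the conflict is easily seen to be unavoidable. We require robustness only when its dependence on the other features is bounded, even by an arbitrarily small constant, and we identify exactly what survives. Other impossibility theorems concern complete and linear attributions~\citep{bilodeau2024} or continuity in the input~\citep{fokkema2023}.

Our proof borrows several ideas. Exchanging a column for a function of it comes from the duplicate-feature examples in~\citep{janzing2020,frye2021}. We also use random and ordered dithering~\citep{roberts1962,bayer1973} and a hybrid argument~\citep{goldwasser1984}. The conclusion resembles the classical fact that only affine functions of the gradient of a scalar map are weakly continuous~\citep{dacorogna2008}, but we do not assume that an explanation is an integral, or that it is computed from gradients.

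\section{Notation and definition of robust explanations}

We write $x\in\Omega$ for the $q\ge1$ features of interest and $w\in\R^m$ for the other features. The set $\Omega\subseteq\R^q$ is closed and convex with nonempty interior. The law of $X$ is an arbitrary fixed distribution with support $\Omega$, while $m\ge0$ may vary. A \emph{problem} $\Pi=(f,P)$ consists of a Borel model $f:\Omega\times\R^m\to\R$ and a kernel $P=(P_x)_{x\in\Omega}$, where $P_x$ is the law of $W$ given $X=x$. Expectation under $P_x$ is denoted by $\E_x$, and $|\cdot|$ is the Euclidean norm.

Fix $\alpha\in[1,\infty)$ and let $\beta\in(1,\infty]$ satisfy $1/\alpha+1/\beta=1$. For probability measures $Q,Q'$ with densities $p,p'$ with respect to a measure $\nu$, put
\[
H(Q,Q')=\big\|p^{1/\alpha}-(p')^{1/\alpha}\big\|_{L^\alpha(\nu)} .
\]
This does not depend on $\nu$. It is $2\dtv$ for $\alpha=1$ and the Hellinger distance for $\alpha=2$.

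\begin{definition}[Regular problems]
For $L,\lambda>0$, the class $\mC(L,\lambda)$ consists of the problems such that, for all $x,x'\in\Omega$ and all $w$,
\[
|f(x,w)-f(x',w)|\le L|x-x'|,\qquad H(P_x,P_{x'})\le\lambda|x-x'| .
\]
We then say that the model is $L$-Lipschitz and the kernel is $\lambda$-Lipschitz.
\end{definition}

The parameter $\lambda$ limits the dependence between $X$ and $W$. For $\alpha=2$ it bounds the Fisher information that $W$ carries about $x$. Independent $X$ and $W$ satisfy the condition for every $\lambda$, and nondegenerate Gaussian data satisfy it for some $\lambda$. Dependence among the coordinates of $W$ is unrestricted.

\begin{lemma}\label{lem:H}
The distance $H$ has the following properties.
\begin{enumerate}
\item[(a)] $|\int g\,d(Q-Q')|\le2\alpha H(Q,Q')\max\{\|g\|_{L^\beta(Q)},\|g\|_{L^\beta(Q')}\}$.
\item[(b)] Applying one measurable map to both measures does not increase $H$.
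\item[(c)] $H(Q\otimes R,Q'\otimes R')\le H(Q,Q')+H(R,R')$.
\item[(d)] For mixtures with common weights $\theta_i$ in which the component label is recorded, $H^\alpha=\sum_i\theta_iH(Q_i,Q_i')^\alpha$.
\item[(e)] If $Q'(E)=0$, then $Q(E)\le H(Q,Q')^\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate for $\alpha=1$. For $\alpha>1$, combine H\"older's inequality with $|p-p'|\le\alpha(p^{1/\beta}+(p')^{1/\beta})|p^{1/\alpha}-(p')^{1/\alpha}|$. For (b), take $\nu$ to be a probability measure. The image densities are conditional expectations of $p$ and $p'$, and the conditional Minkowski inequality applies. Part (c) is the triangle inequality. Parts (d) and (e) follow by splitting the integral that defines $H^\alpha$. \qed
\end{proof}

\begin{definition}[Local effects~\citep{apley2020}]
The \emph{local effect field} of $\Pi\in\mC(L,\lambda)$ is
\[
v_\Pi(x)=\E_x\nabla_xf(x,W).
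\]
For $q=1$, the ALE curve is $\ale_\Pi(x)=\int_{x_0}^xv_\Pi$, where $x_0\in\Omega$ is fixed.
\end{definition}

The field is defined for Lebesgue-almost every $x$, and $|v_\Pi|\le L$. Indeed, $P_x$ is continuous in total variation by Lemma~\ref{lem:H}(a), so every $P_x$ is absolutely continuous with respect to $\sum_k2^{-k}P_{x_k}$ for a dense sequence $(x_k)$. By the theorems of Rademacher and Fubini, for almost every $x$ the map $f(\cdot,w)$ is differentiable at $x$ for $P_x$-almost every $w$.

We compare fields in a norm that looks at their accumulated values:
\[
\|v\|_\lambda=\inf\Big\{\max\big(\|u\|_\infty,\ \lambda^{-1}\|v-\nabla u\|_\infty\big):\ u:\Omega\to\R\text{ Lipschitz}\Big\}.
\]
On a bounded interval this is equivalent to the uniform distance between ALE curves, since
\[
\|v_\Pi-v_{\Pi'}\|_\lambda\le\|\ale_\Pi-\ale_{\Pi'}\|_\infty\le(2+\lambda|\Omega|)\,\|v_\Pi-v_{\Pi'}\|_\lambda .
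\]

An \emph{explanation} is any map $G$ from $\bigcup_{L,\lambda}\mC(L,\lambda)$ to a metric space, whose metric we denote by $d$. We call $G$ \emph{admissible} if it is true to the model in the following two senses.

\begin{assumption}[Unused columns]\label{ass:unused}
Deleting any coordinate of $W$ on which $f$ does not depend leaves $G$ unchanged.
\end{assumption}

\begin{assumption}[Unrelated terms]\label{ass:terms}
For every Borel function $b(w)$, we have $G(f+b,P)=G(f,P)$.
\end{assumption}

Wherever they are defined, the following satisfy both assumptions: centered partial dependence, ALE of every order, the law of the centered individual curves, the variance of local effects, the numerator of the $H$-statistic, and the joint law of a feature and its marginal Shapley value. Conditional dependence violates Assumption~\ref{ass:terms}. A randomized algorithm that receives $f$ and $n$ independent rows is covered by letting $G(\Pi)$ be the law of its output, with any metric on laws.

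\begin{definition}[Robustness]
Let $\|g\|_P=\sup_x\|g(x,\cdot)\|_{L^\infty(P_x)}$ be the uniform norm on the data. The \emph{modulus} of $G$ is
\[
\omega_{L,\lambda}(\delta)=\sup\big\{d\big(G(f,P),G(f',P)\big):(f,P),(f',P)\in\mC(L,\lambda),\ \|f-f'\|_P\le\delta\big\}.
\]
We call $G$ \emph{robust} if $\omega_{L,\lambda}(\delta)\to0$ as $\delta\to0$, for all $L$ and $\lambda$.
\end{definition}

No rate of convergence is required. The value $\omega_{L,\lambda}(0)$ measures how far the explanation can be moved by changing the model only off the data. It is zero for a robust explanation.

\section{Theoretical analysis}

We first check that local effects are robust (Section~\ref{sec:ale}). We then prove the converse, which is the main result (Section~\ref{sec:main}), and show that its quantitative form is sharp (Section~\ref{sec:price}).

\subsection{Robustness of local effects}\label{sec:ale}

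An integration by parts shows that closeness of derivatives is not needed.

\begin{lemma}\label{lem:parts}
Let $(g,P)\in\mC(L,\lambda)$ and let $S\subseteq\Omega$ be convex with nonempty interior. Suppose that $\|g(x,\cdot)\|_{L^\beta(P_x)}\le B$ for all $x\in S$. Then $c(x)=\E_xg(x,W)$ is Lipschitz on $S$, and $|\nabla c-v_{(g,P)}|\le2\alpha\lambda B$ almost everywhere on $S$.
\end{lemma}
\begin{proof}
For $x,x'\in S$ we have
\[
c(x')-c(x)=\E_x\big[g(x',W)-g(x,W)\big]+\int g(x',\cdot)\,d(P_{x'}-P_x).
\]
In absolute value, the first term is at most $L|x'-x|$. By Lemma~\ref{lem:H}(a), the second is at most $2\alpha\lambda|x'-x|(B+L|x'-x|)$. Subdividing segments shows that $c$ is Lipschitz. For almost every $x$, dominated convergence shows that the first term is $\langle v_{(g,P)}(x),x'-x\rangle+o(|x'-x|)$. The bound follows at each such $x$ where $c$ is differentiable. \qed
\end{proof}

\begin{proposition}\label{prop:ale}
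Let $(f,P),(f',P')\in\mC(L,\lambda)$ have the same number of features. Put $\delta=\sup_x\|f(x,\cdot)-f'(x,\cdot)\|_{L^\beta(P_x)}$ and $\varepsilon=\sup_x\dtv(P_x,P'_x)$. Then
\[
\|v_{(f,P)}-v_{(f',P')}\|_\lambda\le2\alpha\delta+2L\varepsilon/\lambda .
\]
\end{proposition}
\begin{proof}
We may assume $\delta<\infty$. Apply Lemma~\ref{lem:parts} to $g=f-f'$ on $\Omega$ and take $u=c$. Then $\|u\|_\infty\le\delta$ and $|v_{(f,P)}-v_{(f',P)}-\nabla u|\le2\alpha\lambda\delta$. In addition, $|v_{(f',P)}-v_{(f',P')}|\le2L\varepsilon$. \qed
\end{proof}

\subsection{Robust explanations depend only on local effects}\label{sec:main}

An example conveys the idea. Let $f(x,w)=xw$ on $\Omega=[0,1]$, where $W$ is a fair sign independent of $X$. The ALE curve is flat, although $x$ clearly matters. Add the unused columns $J=\lfloor X/h\rfloor$ and $W'=(-1)^JW$. Then $W'$ is again a fair sign independent of $X$, and on the data
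\[
XW=\zeta(X)\,W'+b(W,J),\qquad\text{where }\ \zeta(x)=\int_0^x(-1)^{\lfloor y/h\rfloor}dy\in[0,h].
\]
An admissible explanation that ignores changes off the data would therefore treat $xw$ like $\zeta(x)w'$, which is within $h$ of the zero model.

This is not yet a proof, because $J$ depends too strongly on $X$. We will use a randomized $J$ and reveal it for only a small fraction of rows at a time. We also need a way of cutting two \emph{arbitrary} models with the same local effects into the same pieces. Ordered dithering provides it: it produces finitely many local shapes, with probabilities that are affine in the increments of the model.

We say that $(f,P)$ \emph{reduces to} $(f',P')$, written $(f,P)\to(f',P')$, if there are Borel maps $\pi$ and $b$ of $w$ alone such that, for every $x$, the measure $P'_x$ is the image of $P_x$ under $\pi$ and
\[
f(x,w)=f'(x,\pi(w))+b(w)\quad\text{for $P_x$-almost every }w .
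\]

\begin{lemma}\label{lem:reduce}
If $G$ is admissible, $\Pi,\Pi'\in\mC(L,\lambda)$ and $\Pi\to\Pi'$, then $d(G(\Pi),G(\Pi'))\le\omega_{L,\lambda}(0)$.
\end{lemma}
\begin{proof}
Let $P''$ be the kernel of $(W,\pi(W))$. It is $\lambda$-Lipschitz by Lemma~\ref{lem:H}(b). The models $F(x,w,w')=f(x,w)$ and $F'(x,w,w')=f'(x,w')+b(w)$ are $L$-Lipschitz, and $\|F-F'\|_{P''}=0$. Assumption~\ref{ass:unused} gives $G(F,P'')=G(\Pi)$. Assumption~\ref{ass:terms} followed by Assumption~\ref{ass:unused} gives $G(F',P'')=G(\Pi')$. \qed
\end{proof}

\begin{theorem}\label{th:main}
There is a constant $C=C(q,\alpha)\ge1$ with the following property. Let $G$ be admissible, let $\Pi_0,\Pi_1\in\mC(L,\lambda)$, and write $\omega=\omega_{CL,C\lambda}$. Then, for every $t>\|v_{\Pi_0}-v_{\Pi_1}\|_\lambda$,
\begin{equation}\label{eq:main}
d\big(G(\Pi_0),G(\Pi_1)\big)\le2\,\omega(Ct)+4\left\lceil\Big(\frac{L}{\lambda t}\Big)^{\alpha}\right\rceil\omega(0).
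\end{equation}
\end{theorem}

The two problems may have different models, different kernels and different numbers of features.

\begin{proof}
Write $\Pi_i=(f_i,P^i)$ and $v_i=v_{\Pi_i}$, and let $\E^i_x$ denote expectation given $X=x$ in problem $i$. Constants $C$ depend only on $q$ and $\alpha$ and may grow from line to line. This is harmless because $\omega_{L,\lambda}(\delta)$ is nondecreasing in all three arguments. Put
\[
h=t/L,\qquad N=\lceil(\lambda h)^{-\alpha}\rceil .
\]

Choose a Lipschitz function $u$ with $\|u\|_\infty\le t$ and $|v_0-v_1-\nabla u|\le\lambda t$ almost everywhere. If $\lambda t\ge2L$, choose $u=0$. In either case $u$ is $4L$-Lipschitz. Set $g_0=f_0$ and $g_1=f_1+u$. These models have Lipschitz constants at most $L$ and $5L$, and their fields differ by at most $\lambda t$ almost everywhere.

For $z\in\Z^q$, let $x_z$ be the point of $\Omega$ nearest to $hz$. Projection onto a convex set is nonexpansive, so $|x-x_z|\le|x-hz|$ for $x\in\Omega$, and $|x_z-x_{z'}|\le h|z-z'|$.

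\medskip\noindent\emph{Step 1: matching the mean increments exactly.}
For $z\in\Z^q$ define
\[
\rho_z(x)=\E^0_x\big[g_0(x_z,W)-g_0(x,W)\big]-\E^1_x\big[g_1(x_z,W)-g_1(x,W)\big].
\]
On the convex set $S_z=\{x\in\Omega:|x-x_z|\le3\sqrt q\,h\}$, the two integrands are bounded by $3\sqrt q\,t$ and $15\sqrt q\,t$. Lemma~\ref{lem:parts}, applied to $g_i(x,w)-g_i(x_z,w)$ for $i=0,1$, shows that $\rho_z$ is Lipschitz on $S_z$ with
\[
|\nabla\rho_z|\le\lambda t+36\alpha\sqrt q\,\lambda t\le C\lambda t .
\]
Since $\rho_z(x_z)=0$, we get $|\rho_z|\le\min\{18\sqrt q\,t,\ C\lambda th\}$ on $S_z$.

Let $\chi(y)=\min\{1,(3-|y|_\infty)_+\}$. For each residue class $r\in(\Z/6\Z)^q$ put
\[
R_r(x)=\sum_{z\in r}\chi(x/h-z)\,\rho_z(x),\qquad x\in\Omega .
\]
The summand indexed by $z$ vanishes outside the open cube $|x/h-z|_\infty<3$, whose closure meets $\Omega$ inside $S_z$. For $z\in r$ these open cubes are disjoint. The cutoff $\chi(x/h-z)$ is $1/h$-Lipschitz. Hence $R_r$ is $C\lambda t$-Lipschitz and $|R_r|\le a/2$, where $a=36\sqrt q\,t$.

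Add $6^q$ columns $\xi_r$ to each problem. In problem~0 they are zero. In problem~1, given $X=x$, they are independent of each other and of $W$, and
\[
\xi_r=\pm a\quad\text{with probabilities}\quad\tfrac12\big(1\pm R_r(x)/a\big).
\]
These probabilities are $C\lambda$-Lipschitz in $x$ and lie in $[\frac14,\frac34]$, so their $\alpha$-th roots are also $C\lambda$-Lipschitz. By Lemma~\ref{lem:H}(c), both enlarged kernels are $C\lambda$-Lipschitz.

In problem $i$ define the grid values $y_z=g_i(x_z,W)+\xi_{[z]}$, where $[z]$ is the residue class of $z$. If $|x/h-z|_\infty\le2$, then $\E^1_x\xi_{[z]}=\rho_z(x)$, and therefore $\E^0_x[y_z-g_0(x,W)]=\E^1_x[y_z-g_1(x,W)]$. Subtracting two such identities gives
\begin{equation}\label{eq:match}
\E^0_x[y_z-y_{z'}]=\E^1_x[y_z-y_{z'}]\qquad\text{if }\ |x/h-z|_\infty\le2\ \text{ and }\ |x/h-z'|_\infty\le2 .
\end{equation}

\medskip\noindent\emph{Step 2: dithering.}
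Add one more column $U$, uniform on $[0,1]$ and independent of everything else. All models below first clip $\xi_r$ to $[-a,a]$ and $U$ to $[0,1]$, so that our bounds hold for all values of their arguments. Put
\[
M=3^q,\qquad\Delta=100\sqrt q\,Mt,\qquad D(z)=\sum_{k=1}^q3^{k-1}(z^{(k)}\bmod3),
\]
where $z^{(k)}$ is the $k$-th coordinate of $z$. The function $D$ maps each window $\mN_j=j+\{-1,0,1\}^q$, $j\in\Z^q$, bijectively onto $\{0,\dots,M-1\}$. Let $\varphi(y)=\prod_k(1-|y^{(k)}|)_+$, whose integer translates sum to one. In problem $i$ define
\[
\theta_z=\frac{y_z}{\Delta}+\frac{D(z)}{M},\qquad n_z=\lfloor\theta_z+U\rfloor,\qquad
\tilde f_i(x,W,\xi,U)=\Delta\sum_{z\in\Z^q}n_z\,\varphi(x/h-z).
\]
Let $\tPi_i$ be the problem with model $\tilde f_i$ and other features $(W,\xi,U)$.

Fix $j$ and list the points of $\mN_j$ as $z_0,\dots,z_{M-1}$ with $D(z_k)=k$. Put $z_M=z_0$. Any two grid values in a window differ by at most $10\sqrt q\,t+2a=82\sqrt q\,t<\Delta/M$. The numbers
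\begin{equation}\label{eq:gaps}
\gamma_{j,k}=\frac1M+\frac{y_{z_{k+1}}-y_{z_k}}{\Delta},\qquad k=0,\dots,M-1,
\end{equation}
are therefore positive. They sum to one, and $\theta_{z_{k+1}}=\theta_{z_k}+\gamma_{j,k}$ for $k<M-1$. So the intervals $(\theta_{z_k}+U,\ \theta_{z_k}+U+\gamma_{j,k}]$ are consecutive and tile a half-open interval of length one. Exactly one of them contains an integer. Call its index $K_j$. Then
\begin{equation}\label{eq:pattern}
n_z=n_{z_0}+\one\{D(z)>K_j\}\ \text{ for }z\in\mN_j,\qquad\Pr(K_j=k\mid X,W,\xi)=\gamma_{j,k}.
\end{equation}

In particular, neighboring values $n_z$ differ by at most one. Since $\tilde f_i$ is the multilinear interpolation of the values $\Delta n_z$, its Lipschitz constant is at most $\sqrt q\,\Delta/h\le CL$. Thus $\tPi_i\in\mC(CL,C\lambda)$.

Moreover, $|\Delta n_z-y_z|\le2\Delta$, and $|y_z-g_i(x,W)|\le5\sqrt q\,t+a$ whenever $\varphi(x/h-z)>0$. Together with $\|u\|_\infty\le t$, this gives $|\tilde f_i-f_i|\le Ct$ everywhere. The model $f_i$ does not use $\xi$ or $U$, so Assumption~\ref{ass:unused} yields
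\begin{equation}\label{eq:ends}
d\big(G(\Pi_i),G(\tPi_i)\big)\le\omega(Ct),\qquad i=0,1 .
\end{equation}

\medskip\noindent\emph{Step 3: cutting both models into the same pieces.}
Obtain $\tPi^J_i$ from $\tPi_i$ by adding $q$ unused columns $J\in\Z^q$. Given $X=x$, the vector $J$ is independent of $(W,\xi,U)$ and equals $j$ with probability
\[
\psi_j(x)=\frac{\varphi(x/h-j)^\alpha}{\sum_z\varphi(x/h-z)^\alpha}.
\]
The map $x\mapsto(\varphi(x/h-j))_j$ is $C/h$-Lipschitz into $\ell^\alpha$, and its values have norm at least $2^{-q}$. Its normalization $(\psi_j(x)^{1/\alpha})_j$ is therefore $C/h$-Lipschitz too. By Lemma~\ref{lem:H}(c), the kernel of $\tPi_i^J$ is $(C\lambda+C/h)$-Lipschitz.

Put $K=K_J$. If $\psi_j(x)>0$, then every $z$ with $\varphi(x/h-z)>0$ lies in $\mN_j$. By~\eqref{eq:pattern}, given $X=x$ we have almost surely
\[
\tilde f_i(x,W,\xi,U)=\Delta n_{z_0}+f^*(x,K),\qquad
f^*(x,k)=\Delta\sum_z\one\{D(z)>k\}\,\varphi(x/h-z),
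\]
where $z_0$ is the first point of $\mN_J$. Both $K$ and $n_{z_0}$ are Borel functions of $(W,\xi,U,J)$ alone. The model $f^*$ is $CL$-Lipschitz and does not depend on $i$. In problem $i$,
\[
\Pr(K=k\mid X=x)=\sum_j\psi_j(x)\,\E^i_x\gamma_{j,k}.
\]
If $\psi_j(x)>0$, then $|x/h-z|_\infty<2$ for all $z\in\mN_j$. By~\eqref{eq:match} and~\eqref{eq:gaps}, the displayed probability does not depend on $i$ either. Hence there is a single problem $\Pi^*$, with model $f^*$ and the one other feature $K$, such that
\begin{equation}\label{eq:zigzag}
\tPi_0\leftarrow\tPi_0^J\to\Pi^*\leftarrow\tPi_1^J\to\tPi_1 .
\end{equation}
The two outer reductions delete $J$.

\medskip\noindent\emph{Step 4: keeping the dependence weak.}
The middle problems in~\eqref{eq:zigzag} need not lie in $\mC(CL,C\lambda)$, so we apply the chain to a fraction $1/N$ of the rows at a time. A \emph{mixture} of problems is formed as follows. Draw a label with the given weights, independently of $X$, and record it as a column. Draw the other columns from the kernel of that component, padding with zeros to a common length. The model reads the label and applies the model of that component, and it is zero for any other value of the label.

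For $0\le\ell<N$ and a problem $\Xi$, define the mixtures
\[
\Lambda_\ell[\Xi]=\frac{N-\ell-1}{N}\,\tPi_0+\frac{\ell}{N}\,\tPi_1+\frac1N\,\Xi .
\]
Let $\Lambda_\ell=(1-\frac\ell N)\tPi_0+\frac\ell N\tPi_1$ for $0<\ell<N$, and let $\Lambda_0=\tPi_0$ and $\Lambda_N=\tPi_1$. Reductions can be applied within one component, identical components can be merged by relabeling, and a constant label can be deleted. So~\eqref{eq:zigzag} gives
\begin{equation}\label{eq:hybrid}
\Lambda_\ell\leftarrow\Lambda_\ell[\tPi_0^J]\to\Lambda_\ell[\Pi^*]\leftarrow\Lambda_\ell[\tPi_1^J]\to\Lambda_{\ell+1}.
\end{equation}
All models in~\eqref{eq:hybrid} are $CL$-Lipschitz. By Lemma~\ref{lem:H}(d) and the choice of $N$, the kernel of $\Lambda_\ell[\tPi_i^J]$ has Lipschitz constant at most
\[
\Big((C\lambda)^\alpha+\frac1N\,(C\lambda+C/h)^\alpha\Big)^{1/\alpha}\le3C\lambda .
\]
The other three kernels are images of these two, so Lemma~\ref{lem:H}(b) gives the same bound for them. After enlarging $C$, Lemma~\ref{lem:reduce} applies to every arrow in~\eqref{eq:hybrid}. Summing over $\ell$ gives $d(G(\tPi_0),G(\tPi_1))\le4N\omega(0)$. Together with~\eqref{eq:ends}, this proves~\eqref{eq:main}. \qed
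\end{proof}

\begin{theorem}\label{th:char}
An explanation $G$ is admissible and robust if and only if
\[
G(\Pi)=\Gamma(v_\Pi)
\]
for a map $\Gamma$ that, for all $L$ and $\lambda$, is uniformly continuous in $\|\cdot\|_\lambda$ on the set $\{v_\Pi:\Pi\in\mC(L,\lambda)\}$.
\end{theorem}
\begin{proof}
Let $G$ be admissible and robust. Then $\omega(0)=0$, so~\eqref{eq:main} reads $d(G(\Pi_0),G(\Pi_1))\le2\omega(Ct)$. Any two problems lie in a common class. If their fields agree, letting $t\to0$ gives $G(\Pi_0)=G(\Pi_1)$. Thus $\Gamma$ is well defined, and the same inequality gives uniform continuity.

Conversely, the map $\Pi\mapsto v_\Pi$ satisfies both assumptions, and hence so does $\Gamma(v_\Pi)$. Robustness follows from Proposition~\ref{prop:ale}, because $\delta\le\|f-f'\|_P$ there. \qed
\end{proof}

\begin{remark}
Theorem~\ref{th:main} uses the modulus on one class only. Suppose that $G$ is known to be robust only on the classes $\mC(L,\lambda_0)$, $L>0$, for a single $\lambda_0>0$, however small. Then $G$ still cannot distinguish two problems with independent $X$ and $W$ that have the same centered partial dependence. The theorem also places no limit on computation, on knowledge of the data distribution, or on the points at which the model is evaluated.
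\end{remark}

\subsection{The price of reporting more than local effects}\label{sec:price}

A method might be tuned to tolerate perturbations of one known size $\delta$ and accept some error in return for more information. We measure the information that $G$ carries beyond local effects by
\[
\sigma(G)=\sup\big\{d\big(G(\Pi_0),G(\Pi_1)\big):\Pi_0,\Pi_1\in\mC(L,\lambda),\ v_{\Pi_0}=v_{\Pi_1}\big\}.
\]
From now on, $C$ and $\omega=\omega_{CL,C\lambda}$ are as in Theorem~\ref{th:main}, and $C'$ denotes constants that depend only on $q$ and $\alpha$.

\begin{theorem}\label{th:price}
Let $\kappa=\lambda\delta/L\in(0,1]$.
\begin{enumerate}
\item[(a)] For every admissible $G$ and all $\Pi_0,\Pi_1\in\mC(L,\lambda)$,
\[
d\big(G(\Pi_0),G(\Pi_1)\big)\le C'\,\omega(\delta)\left(\frac{\|v_{\Pi_0}-v_{\Pi_1}\|_\lambda}{\delta}+\kappa^{-\alpha/(\alpha+1)}\right).
\]
In particular, $\omega(\delta)\ge\sigma(G)\,\kappa^{\alpha/(\alpha+1)}/C'$.
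\item[(b)] If $\kappa^{1/(\alpha+1)}<\lambda\operatorname{diam}\Omega$, there is an admissible real-valued $G$ with $\sigma(G)=L$ and $\omega(\delta)\le C'\sigma(G)\,\kappa^{\alpha/(\alpha+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For a fixed kernel, the $CL$-Lipschitz models form a convex set. Subdividing a segment of models gives $\omega(k\delta)\le k\,\omega(\delta)$ for integers $k\ge1$. Apply Theorem~\ref{th:main} with
\[
t=\|v_{\Pi_0}-v_{\Pi_1}\|_\lambda+\delta\kappa^{-\alpha/(\alpha+1)} .
\]
The claim follows from $\omega(Ct)\le\lceil Ct/\delta\rceil\,\omega(\delta)$, $\omega(0)\le\omega(\delta)$ and $(L/(\lambda t))^\alpha\le\kappa^{-\alpha/(\alpha+1)}$.

(b) Put $h=\kappa^{1/(\alpha+1)}/\lambda$, choose $x,x'\in\Omega$ with $|x'-x|=h$, and let
\[
G(f,P)=h^{-1}\,\E_x\big|f(x',W)-f(x,W)\big| .
\]
This explanation is admissible and takes values in $[0,L]$ on $\mC(L,\lambda)$. It is $0$ for the zero model. Let $W$ be an independent fair sign and let $e=(x'-x)/h$. The model $L\operatorname{sign}(w)\langle e,\cdot\rangle$ has field zero and $G=L$. Hence $\sigma(G)=L$.

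Now let $(f,P),(f',P)\in\mC(CL,C\lambda)$ with $\|f-f'\|_P\le\delta$. The set $E=\{w:|f(x',w)-f'(x',w)|>\delta\}$ is $P_{x'}$-null, so $P_x(E)\le(C\lambda h)^\alpha$ by Lemma~\ref{lem:H}(e). Outside $E$, the absolute difference quotients of $f$ and $f'$ differ by at most $2\delta/h$, $P_x$-almost surely. On $E$ they differ by at most $CL$. Therefore
\[
\omega(\delta)\le2\delta/h+CL(C\lambda h)^\alpha=(2+C^{\alpha+1})\,L\,\kappa^{\alpha/(\alpha+1)} ,
\]
as claimed. \qed
\end{proof}

\begin{remark}
The first term in (a) is sharp as well: for $G(\Pi)=v_\Pi$ with the norm $\|\cdot\|_\lambda$, Proposition~\ref{prop:ale} gives $\omega(\delta)\le C'\delta$. So local effects can be reported with error $O(\delta)$, while any fixed amount of further information costs at least order $\delta^{\alpha/(\alpha+1)}$, and this order is attained. The exponent is $1/2$ for total variation and $2/3$ for Fisher information.
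\end{remark}

\section{Consequences for explanation methods}\label{sec:consequences}

\subsection{Feature effect plots}

Let $\Omega$ be a bounded interval. An \emph{effect plot} is an explanation whose values are bounded curves modulo constants, with $d(g,g')=\inf_{c\in\R}\|g-g'-c\|_\infty$, and which returns $f$ itself when there are no other features.

\begin{corollary}
ALE is the only admissible and robust effect plot. More generally, if an admissible effect plot satisfies $\omega(\delta)\le\eta+A\delta$ for all $\delta\ge0$, where $\eta,A>0$, then for every $\Pi\in\mC(L,\lambda)$,
\[
d\big(G(\Pi),\ale_\Pi\big)\le C'\Big(\eta+(AL/\lambda)^{\alpha/(\alpha+1)}\,\eta^{1/(\alpha+1)}\Big).
\]
\end{corollary}
\begin{proof}
ALE is admissible and robust by Theorem~\ref{th:char}. The problem with model $\ale_\Pi$ and no other features lies in $\mC(L,\lambda)$ and has the same field as $\Pi$. Every effect plot maps it to $\ale_\Pi$, so uniqueness also follows from Theorem~\ref{th:char}. For the bound, apply~\eqref{eq:main} to this pair with $t^{\alpha+1}=(L/\lambda)^\alpha\eta/A$. \qed
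\end{proof}

Linearity in the model is thus a conclusion. In particular, replacing the mean of the local effects by their median or a trimmed mean destroys robustness to model perturbations.

\subsection{Importance, heterogeneity and interactions}

\begin{corollary}\label{cor:none}
Let $G$ be real-valued, admissible and robust.
\begin{enumerate}
\item[(a)] If $G$ vanishes for constant models, then $G(\Pi)=0$ whenever $v_\Pi=0$.
\item[(b)] If $q=1$ and $G$ vanishes for all models of the form $u(x)+b(w)$, then $G\equiv0$.
\item[(c)] If $q\ge2$ and $G$ vanishes for all models of the form $\sum_{k=1}^qf_k(x^{(k)},w)$, in which the features of interest do not interact with each other, then $G\equiv0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a) and (b), apply Theorem~\ref{th:char} to $\Pi$ and the model $0$ or $\ale_\Pi$, respectively.

For (c), let $(f,P)\in\mC(L,\lambda)$. Extend $f$ to $x\in\R^q$ by composing with the projection onto $\Omega$, and convolve in $x$ with a smooth probability density supported in the ball of radius $\tau$. The resulting model $f_\tau$ is $L$-Lipschitz and satisfies $|f_\tau-f|\le L\tau$. Its gradient is Lipschitz in $x$, uniformly in $w$. By Lemma~\ref{lem:H}(a), the field $v$ of $(f_\tau,P)$ is Lipschitz.

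Given $X=x$, let $W'_1,\dots,W'_q$ be independent signs with means $v^{(k)}(x)/(2L)$. Their probabilities are Lipschitz in $x$ and lie in $[\frac14,\frac34]$, so this kernel is Lipschitz. Under it, the model $2L\sum_kx^{(k)}\operatorname{sign}(w'_k)$ has field $v$ and is of the stated form. Theorem~\ref{th:char} gives $G(f_\tau,P)=0$. Letting $\tau\to0$ and using robustness gives $G(f,P)=0$. \qed
\end{proof}

Parts (b) and (c) show that no nontrivial admissible version of a heterogeneity measure, of the $H$-statistic, or of second-order ALE is robust. Part (a) also constrains local attributions. For $f=x_1x_2$ with independent uniform features on $[-1,1]$, both ALE curves are flat. If the mean absolute attribution of each feature is admissible, robust and zero for constant models, then both attributions vanish almost surely. They cannot add up to the prediction minus a constant.

\subsection{Robustness to data perturbation}

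Data and model perturbations are treated as separate threats in~\citep{baniecki2024}. For admissible explanations, protection against the second gives protection against the first.

\begin{corollary}
Let $G$ be admissible and robust. With the notation of Proposition~\ref{prop:ale}, for every $t>2\alpha\delta+2L\varepsilon/\lambda$,
\[
d\big(G(f,P),G(f',P')\big)\le2\,\omega(Ct).
\]
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:ale} with Theorem~\ref{th:main} and $\omega(0)=0$. \qed
\end{proof}

For $\alpha=2$, the corollary also shows that robustness to uniformly small perturbations implies robustness to perturbations whose conditional mean square is uniformly small.

\section{Conclusion}

For Lipschitz models under bounded dependence, first-order local effects are exactly the information about a feature that is both true to the model and robust on the data. This gives a reason to prefer ALE that does not rest on its formula. It also shows that every change of the model that ALE misses is missed by every other robust admissible explanation. A method that reports more must accept an error of order $\delta^{\alpha/(\alpha+1)}$, give up one of the two invariances, or rely on further knowledge about the model or the data.

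\paragraph{Limitations and future work.} Our results are worst-case statements, and our constants grow exponentially with the number of features of interest. The dithered models oscillate on a small scale, so the theorems do not apply if robustness is required only among models of bounded curvature. The intermediate distributions do not have product support, and some of their other features are functions of the rest. Narrower classes of distributions may admit more robust explanations. The characterization does not describe the values of an explanation on discontinuous models such as trees. We also do not treat categorical features of interest or explanations that use labels. Dropping Assumption~\ref{ass:terms} admits conditional dependence, and it remains open to describe all robust explanations in that case.

\end{document}
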